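# Correlation Matrices Are Optimal: A Square-Root Law for Shared Statistics in Federated Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated self-supervised learning (FedSSL) contrasts samples across clients by sharing averages of their representations. FedSC shares a correlation matrix, so it needs about $k^2/2$ numbers to learn $k$ features. We ask whether a better objective could share fewer. We consider every objective that combines a positive semidefinite alignment term with a loss that sees other samples only through $m$ averages. The averaged functions, the loss and the output dimension are arbitrary. On an explicit dataset with $k$ features, we prove that if $m\le ck^2$, every minimizer erases half of the features up to an exponentially small remainder. The bound degrades linearly in the optimization error. A local minimizer that recovers all features in a well-conditioned way requires $m\ge(1/2-o(1))k^2$, which matches FedSC including the constant. For exact recovery, the bound extends to general smooth pair losses. These results are a nonlinear version of the Barvinok–Pataki rank bound.

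## 1. Introduction

A self-supervised learning (SSL) objective pulls two views of a sample together and keeps different samples apart. The second task involves the whole dataset. In federated learning, it therefore requires communication beyond model updates.

Jing et al. (2024) observed that the spectral contrastive (SC) objective depends on other clients only through a correlation matrix. Their algorithm FedSC shares this matrix with differential privacy noise. For $H$ outputs it has $H(H+1)/2$ distinct entries, and the noise term in their convergence bound is proportional to $H^2$.

This leaves open whether the quadratic cost belongs to the SC objective or to the learning problem. Clients could instead share variances, cluster histograms, a sketch of the matrix, or nonlinear statistics designed for the purpose. A single nonlinear statistic can depend on all coordinates at once, so counting parameters does not settle the question. We show that these alternatives cannot remove the quadratic cost. Table 1 compares our result with the closest earlier bounds.

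**Table 1.** Dimension bounds for optimizers under $m$ global constraints.

| | Statistics | Solutions covered | Bound |
|---|---|---|---|
| Barvinok (1995), Pataki (1998) | quadratic | some optimizer | rank $\le\sqrt{2m}$ |
| Heilman & Tarter (2021) | cell volumes of a partition | all optimizers | $\le m$ directions, isotropic noise |
| This work | any measurable functions | all local and approximate optimizers | $O(\sqrt m)$ features, separated noise levels |

**Contribution.**

- We prove a square-root law. Once about $\sqrt m$ stronger features are present, an objective with $m$ shared numbers discards almost all weaker ones. The losses and the encoder need not be smooth, or even continuous.
- We make the law quantitative for every encoder, in terms of its excess loss.
- We find the sharp constant. Learning $k$ features costs $(1/2+o(1))k^2$ shared numbers, so FedSC is asymptotically optimal.
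- For exact recovery of the spectral embedding, we allow statistics of pairs and drop positive semidefiniteness.

## 2. Related Works

**Federated self-supervised learning.** FedCA shares representations (Zhang et al., 2023), and Orchestra shares centroids (Lubana et al., 2022). DCCO aggregates cross-correlation statistics and thereby reproduces a centralized gradient step (Vemulapalli et al., 2022). FedSC adds convergence and privacy guarantees for correlation matrices. These works show that particular statistics suffice. We know of no earlier lower bound on the number needed per learned feature.

**Self-supervised learning.** The split into alignment and a regularizer follows Wang & Isola (2020). HaoChen et al. (2021) identified the minimizers of the SC objective. Collapse in the absence of a regularizer is well known; see Giakoumoglou et al. (2026) for a recent statement. Gaussian latent variables with Gaussian transitions are a standard model for recovery theorems (Klindt et al., 2026).

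**Rank and dimension reduction.** The Barvinok–Pataki argument perturbs a solution inside the kernel of the constraints. Heilman & Tarter (2021) showed that a noise-stable Gaussian partition with $m$ independent volume constraints depends on at most $m$ directions. They used the fact that translations are eigenfunctions of the second variation, an idea from Gaussian isoperimetry (McGonagle & Ross, 2015; Barchiesi et al., 2017). We borrow this idea and add shears, which are quadratic in number but are only approximate eigenfunctions. We also use Moser's (1965) flow, which lets us handle arbitrary measurable statistics.

## 3. Preliminaries: Spectral Contrastive Learning on Gaussian Features

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $1>\lambda_1>\dots>\lambda_n>0$, and put $\beta=\ln(1/\lambda_1)$. A sample is $\bar x\sim\gamma$, and a view of it is
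$$x=\Lambda^{1/2}\bar x+(I-\Lambda)^{1/2}\xi,\qquad \xi\sim\gamma .$$
A positive pair $(x,x^+)$ consists of two conditionally independent views. We call the coordinates *features*. A feature is stronger when its $\lambda_i$ is larger.

An encoder is any measurable map $f$ from $\mathbb R^n$ to a measurable space. We write $z=f(x)$ and $z^+=f(x^+)$. Since encoders are unrestricted, nothing changes if the data are observed through a measurable injection.

For $z\in\mathbb R^H$, the SC objective is
$$\mathcal L^{SC}(f)=\tfrac12\|\mathsf E zz^T\|_F^2-\mathsf E\langle z,z^+\rangle .$$
Its minimizers are the scaled top $H$ eigenfunctions of $u\mapsto\mathsf E[u(x^+)\mid x]$, up to rotation (HaoChen et al., 2021). Here the eigenfunctions are the Hermite polynomials, with eigenvalues $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. So if $\lambda_k>\lambda_1^2$ and $H=k+1$, the minimizers are the rotations of
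$$(1,\sqrt{\lambda_1}x_1,\dots,\sqrt{\lambda_k}x_k).\tag{1}$$

## 4. Problem Formulation

As in Jing et al. (2024), the objective is a function of the pooled data. A pooled average is a weighted sum of client averages, however the data are split.

**Definition 4.1.** An objective *shares $m$ numbers* if it has the form
$$\mathcal L(f)=\mathsf E\,\ell_y(z)-\mathsf E\langle\phi_y(z),\phi_y(z^+)\rangle,\qquad y=\mathsf E\,\psi(z)\in\mathbb R^m. \tag{2}$$
Here $\psi$, $\ell_y$ and $\phi_y$ are measurable in $z$, and $\phi_y$ takes values in a separable Hilbert space $\mathcal H$. The dependence on $y$ is arbitrary. An encoder is *admissible* if $\psi(z)$ and $\ell_y(z)$ are integrable and $\phi_y(z)$ is square integrable.

The SC objective is the case $\psi(z)=zz^T$, $\ell_y(z)=\frac12z^Tyz$, $\phi_y(z)=z$. The class also contains:

- VICReg (Bardes et al., 2022);
- squared-distance or cosine alignment after normalizing or whitening the output;
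- agreement of cluster assignments, with any penalty on the cluster sizes;
- any fixed sketch of these statistics.

The objective may be designed with full knowledge of $\Lambda$.

We call $f$ a *local minimizer* if $\mathcal L(f\circ\tau_t)\ge\mathcal L(f)$ for small $|t|$, along every smooth family of diffeomorphisms $\tau_t$ that starts at the identity and moves only points of a fixed compact set. Global minimizers have this property, and so do local minimizers in $L^2$.

The representation being aligned is $F=\phi_y\circ f$. Its average over views is $G(\bar x)=\mathsf E[F(x)\mid\bar x]$. Define the *variance* and the *influence* of feature $i$ by
$$\mathrm{Var}(f)=\mathsf E\|F-\mathsf EF\|^2,\qquad I_i(f)=\mathsf E\|\partial_iG\|^2 .$$
A feature with negligible influence is lost to downstream probes. Indeed, the Gaussian Poincaré inequality in coordinate $i$ gives
$$\big|\mathsf E[\,\mathrm{sign}(\bar x_i)\,\langle w,F(x)\rangle]\big|\le\|w\|\sqrt{I_i(f)}.$$
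So an affine probe with weights $w$ has squared error at least $1-2\|w\|\sqrt{I_i(f)}$ on the label $\mathrm{sign}(\bar x_i)$.

## 5. Theoretical Analysis

In Theorems 5.1–5.3, $\mathcal L$ is any objective that shares $m$ numbers, $0<\delta<1$, and
$$\eta=\beta^{-1}\exp(-\beta\delta^2d/200).$$

### 5.1 The Square-Root Law

**Theorem 5.1 (All encoders).** Let $r=\lceil\sqrt{m+2}\rceil$ and $d\ge400r$. Suppose the indices $p,s$ satisfy $\lambda_p\le\lambda_d-\delta$ and $\lambda_s\le\lambda_{p+r}-\delta$. Then every admissible encoder satisfies
$$\sum_{i\ge s}I_i(f)\ \le\ \frac{\mathcal L(f)-\inf\mathcal L}{\delta}+(m+2)\,\eta\,\mathrm{Var}(f).$$

The bound depends on neither $n$ nor the output dimension, and no minimizer has to exist. In particular, it applies to any network whose population loss is close to the infimum.

**Theorem 5.2 (Local minimizers).** Let $f$ be a local minimizer. At most $m$ features have nonzero influence. Moreover, let $r\ge\max\{1,\sqrt m\}$ be an integer and let $d\ge400r$. Then fewer than $r$ of the features with $\lambda_i\le\lambda_d-\delta$ have $I_i(f)>\eta\,\mathrm{Var}(f)$.

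### 5.2 The Sharp Constant

Let $N$ be the squared $L^2$ distance from $F$ to the affine functions of $x$, so that $N\le\mathrm{Var}(f)$. We say that $f$ *recovers a set $S$ of features at level $\sigma>0$* if
$$\|\mathsf E[\langle c,\bar x\rangle F(x)]\|\ge\sigma|c|\quad\text{for all }c\text{ supported on }S .$$

**Theorem 5.3.** If a local minimizer recovers $S$ at level $\sigma$, then
$$m\ \ge\ |S|+\#\{(i,j):i\in S,\ \lambda_j\ge\lambda_i+\delta\}-\frac{N}{(\beta\delta\sigma)^2}.$$

Thus a learned feature costs about one shared number for each feature that is stronger than it.

#### 5.2.1 Optimality of FedSC

**Corollary 5.4.** Let $n=k$ and $\lambda_i=\frac12-\frac{i-1}{5k}$. There is an absolute constant $c>0$ such that the following hold for large $k$.

**(a)** The SC objective with $H=k+1$ shares $(k+1)(k+2)/2$ numbers. Its global minimizers recover all $k$ features at level $0.3$, with $N=0$ and $\mathrm{Var}(f)\le k$.

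**(b)** For any objective with $m\le ck^2$ and any admissible encoder,
$$\sum_{i>k/2}I_i(f)\le50\,(\mathcal L(f)-\inf\mathcal L)+e^{-ck}\,\mathrm{Var}(f).$$
If $m=o(k^2)$, then at any global minimizer all but $o(k)$ features have total influence at most $e^{-\Omega(k^{1/4})}\mathrm{Var}(f)$.

**(c)** If a local minimizer of any objective recovers all features with $N/\sigma^2=o(k^2)$, then $m\ge(1/2-o(1))k^2$. If $N=0$, then $m\ge k(k+1)/2$.

*Proof.* Part (a) follows from (1), since $\lambda_k>0.3>\lambda_1^2$.

For (b), apply Theorem 5.1 with $\delta=d/(5k)$, $p=2d$ and $s=3d+r$. Take $d=\lfloor k/8\rfloor$ for the first claim, and $d=\max\{400r,\lceil k^{3/4}\rceil\}$ for the second.

For (c), choose a positive integer $l=o(k)$ with $N/\sigma^2=o(l^2)$, and put $\delta=l/(5k)$. At least $\binom k2-lk$ pairs are counted in Theorem 5.3, and its error term is $o(k^2)$. If $N=0$, take $l=1$, so that all $\binom k2$ pairs are counted. ∎

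A representation of variance $O(k)$ that recovers all features at a constant level has $N/\sigma^2=O(k)$, well inside the range of (c). Part (b) also applies to objectives that share $O(H)$ numbers, such as variances or cluster sizes. They need $H=\Omega(k^2)$ outputs to do what FedSC does with $k+1$.

#### 5.2.2 Sketch of Proof

We deform the input of the encoder so that the law of $z$ changes exactly linearly in time. Keeping $y$ fixed then imposes only $m$ linear conditions. So at a minimizer, the second variation of the alignment has at most $m$ positive eigenvalues.

A shear that adds a strong feature $j$ to a weak feature $i$ is an approximate eigenvector with a positive eigenvalue. Hence all such shears lie near one $m$-dimensional space. A concentration argument shows that $r\times d$ shears can do so only if the weak features enter through Hermite polynomials of degree $\Omega(\delta^2d)$. Averaging over views damps those polynomials exponentially.

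Theorem 5.1 follows by applying this argument to a second dataset, in which the weak features are slightly stronger. Full proofs are in Appendix A.

### 5.3 General Pair Losses

Definition 4.1 excludes repulsive pair terms and statistics of pairs. We can allow both if the objective must recover the spectral embedding exactly. Let $z\in\mathbb R^H$ and
$$\mathcal L(f)=\mathsf E\,\ell(z,z^+)+\Phi\big(\mathsf E\,\psi(z,z^+)\big),\qquad \psi(z,z^+)\in\mathbb R^m. \tag{3}$$
Here $\ell,\psi,\Phi$ are $C^2$, the functions $\ell,\psi$ and their first two derivatives grow at most polynomially, and encoders have finite moments of all orders.

Let $n=k$, and fix $\varepsilon\in(0,1)$ with $(\lambda_1+\varepsilon)^2<\lambda_k$. Append to each view a sign $c$ with $\mathsf E[c\mid x,\bar x]=g(x,\bar x)$, where
$$|g|\le\varepsilon,\qquad\mathsf E[g\mid x]=0,\qquad\mathsf E[g\bar x\mid x]=0.$$
Call this dataset $\mathcal D_g$. Its top $k+1$ eigenfunctions are still $1,x_1,\dots,x_k$ (Appendix B).

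**Theorem 5.5.** Suppose that on every $\mathcal D_g$ the objective (3) has minimizers, and that all of them are injective affine functions of $x$. Suppose also that on $\mathcal D_0$ some minimizer $f_*$ is penalized for output noise:
$$\partial_t^2\mathcal L(f_*+tcb)\big|_{t=0}>0\quad\text{for all }b\in\mathbb R^H\setminus\{0\}.$$
Then $m\ge k(k+1)/2$.

The SC objective with $H=k+1$ satisfies both hypotheses, and it exceeds this bound by only $k+1$.

### 5.4 Scope

The results are worst-case statements about objectives of the pooled data. They do not cover local losses that depend on how the data are split, or stop-gradient dynamics that minimize no objective.

A method that redraws its sketch at every step, as LeJEPA does (Balestriero & LeCun, 2025), may send fewer numbers per round. Our theorems then apply to its averaged objective, with $m$ the dimension of the span of all the statistics it uses.

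We do not know whether the approximate bounds extend to the class (3).

## 6. Conclusion

We determined how many averages an alignment-based SSL objective must share to learn $k$ features. The answer is $(1/2+o(1))k^2$, and the correlation matrix of FedSC attains it. With substantially fewer shared numbers, no choice of statistics or output dimension prevents most features from collapsing.

## 7. Impact Statements

This work is theoretical. It indicates that compressing shared statistics to save communication can remove weaker features from a representation.

## A. Proof of Theorems 5.1–5.3

### A.1 Additional Notations

Norms and inner products of functions are those of $L^2(\gamma;\mathcal H)$. Operators on scalar functions act coordinatewise. Let $\hat F_\alpha$ be the orthonormal Hermite coefficients of $F$, and let $F^{(l)}$ be its part of degree $l$.

The operator $P:F\mapsto G$ multiplies $\hat F_\alpha$ by $\lambda^{\alpha/2}$. It is compact and self-adjoint. Write $G_i=\partial_iG$ and $G_{ij}=\partial_j\partial_iG$. The alignment and the influences are
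$$\mathcal A(F)=\|PF\|^2=\sum_\alpha\lambda^\alpha\|\hat F_\alpha\|^2,\qquad I_i(F)=\sum_\alpha\alpha_i\lambda^\alpha\|\hat F_\alpha\|^2 .$$
With $\partial_j^*=x_j-\partial_j$, we have
$$\partial_iP=\sqrt{\lambda_i}\,P\partial_i,\qquad P\partial_j^*=\sqrt{\lambda_j}\,\partial_j^*P,\qquad\|\partial_j^*h\|^2=\|h\|^2+\|\partial_jh\|^2. \tag{4}$$

We use three standard facts.

- **(F1)** $P^{1/2}$ maps scalar $L^2(\gamma)$ boundedly into $L^q(\gamma)$ for some $q>2$ (Nelson, 1973).
- **(F2)** An $L$-Lipschitz function has variance at most $L^2$ under $\gamma$. The maximum of $M$ such functions has mean at most their largest mean plus $L\sqrt{2\ln M}$.
- **(F3)** If $\mathsf E\omega^2=1$, the Wasserstein distance satisfies $W_2(\omega^2\gamma,\gamma)\le2\|\nabla\omega\|$. This combines the inequalities of Gross (1975) and Talagrand (1996).

For a vector field $v$, put $\partial_v=\langle v,\nabla\rangle$ and $g_v=\langle v,x\rangle-\mathrm{div}\,v$, so that $\partial_v^*=g_v-\partial_v$. Define
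$$X_v=P\partial_v,\qquad Y_{v,w}=P\partial_w^*\partial_v,\qquad B_F(v,w)=\langle X_vF,X_wF\rangle-\langle Y_{v,w}F,PF\rangle .$$

Let $v,w$ be affine, or smooth with compact support. The adjoints of $X_v$ and $Y_{v,w}$ are sums of terms $a\,\partial^\alpha P$, where $|\alpha|\le2$ and $a$ has all moments. By (4), (F1) and Hölder's inequality, both operators are bounded on $L^2$. The same argument with $P^{1/2}$ in place of $P$ shows that they are compact.

Now cut off affine fields by $\chi(\cdot/R)$, where $\chi$ is a smooth bump equal to $1$ near the origin. The coefficients $a$ converge in every $L^p$, $p<\infty$, as $R\to\infty$. Hence the operators converge in norm, and $B_F$ converges as well.

We call $F$ **$m$-stable** if $B_F$, restricted to affine fields, is symmetric and has at most $m$ positive eigenvalues.

### A.2 Lemmas

**Lemma A.1.** Let $v$ be smooth with compact support. For small $|t|$ there are diffeomorphisms $\tau_t$, which we call *warps*, such that for all $\Psi\in L^1$ and $F\in L^2$,
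$$\mathsf E\,\Psi\circ\tau_t=\mathsf E\Psi+t\,\mathsf E[g_v\Psi],\tag{5}$$
$$\mathcal A(F\circ\tau_t)=\mathcal A(F)+2t\langle X_vF,PF\rangle+t^2B_F(v,v)+O(|t|^3\|F\|^2).\tag{6}$$
The range of $t$ and the implied constant are uniform for $v$ in a bounded subset of a finite-dimensional space.

*Proof.* Let $\tau_t$ be the flow of the time-dependent field $v/(1+tg_v)$. Since $\mathrm{div}(v\gamma)=-g_v\gamma$, the density $(1+tg_v)\gamma$ solves the continuity equation of this flow. It is therefore the law of $\tau_t(x)$, which proves (5).

Let $\kappa_x\in L^2(\gamma)$ be the Mehler kernel of $P$, so that $PF=\int F(x)\kappa_x\,d\gamma(x)$. It depends smoothly on $x$. Changing variables gives
$$P(F\circ\tau_t)-PF=\int_{\mathrm{supp}\,v}F(x)\big[(1+tg_v(x))\,\kappa_{\tau_t^{-1}(x)}-\kappa_x\big]\,d\gamma(x).$$
So the operator $F\mapsto P(F\circ\tau_t)$ is norm-smooth in $t$ and in $v$.

For smooth $F$, the first two derivatives of $F\circ\tau_t$ at $t=0$ are $\partial_vF$ and $\partial_v^2F-g_v\partial_vF=-\partial_v^*\partial_vF$. By density, the first two derivatives of the operator are $X_v$ and $-Y_{v,v}$. Taylor's formula gives (6). ∎

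**Lemma A.2.**

(a) If $f$ is a local minimizer of (2), then $F$ is $m$-stable.

(b) Let $(F_\nu)$ be bounded in $L^2$, let $\Psi_\nu\in L^1(\gamma;\mathbb R^m)$, and let $\epsilon_\nu\to0$. Suppose that $\mathcal A(F_\nu\circ\tau)\le\mathcal A(F_\nu)+\epsilon_\nu$ for every warp $\tau$ that preserves $\mathsf E\Psi_\nu$. Then there is an $m$-stable $F$ such that, along a subsequence, $I_i(F_\nu)\to I_i(F)$ for all $i$, and $\mathrm{Var}\,F\le\liminf\mathrm{Var}\,F_\nu$.

*Proof.* We begin with (b). Let $\varrho_\nu$ be the positive trace-class operator with kernel $\langle F_\nu(x),F_\nu(x')\rangle$. For bounded operators $K,K'$ we have $\langle KF_\nu,K'F_\nu\rangle=\mathrm{Tr}(K'^*K\varrho_\nu)$.

The traces are bounded, so a subsequence converges against all compact operators to a positive trace-class operator $\varrho$. By its eigendecomposition, $\varrho$ is the operator of some $F\in L^2(\gamma;\ell^2)$. The quantities $I_i$, $B(v,w)$ and $\langle X_v\,\cdot,P\,\cdot\rangle$ are traces against compact operators, so they converge. The variance is lower semicontinuous.

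*Symmetry.* For compactly supported $v,w$, the second-order terms in $\partial_w^*\partial_v-\partial_v^*\partial_w$ cancel. So this operator equals $\partial_u$ for a compactly supported field $u$. It is skew-adjoint, hence $g_u=0$, and the warps of $u$ preserve every average. Applying (6) at $\pm t$ gives
$$2|t|\,|\langle X_uF_\nu,PF_\nu\rangle|\le\epsilon_\nu+O(t^2).$$
Let $\nu\to\infty$ and then $t\to0$. We obtain
$$B_F(w,v)-B_F(v,w)=\langle X_uF,PF\rangle=0 .$$
Removing the cutoff gives symmetry on affine fields.

*Positive eigenvalues.* Suppose $B_F$ is positive definite on an $(m+1)$-dimensional space of affine fields. After a cutoff, it is positive definite on an $(m+1)$-dimensional space of compactly supported fields. Choose a unit vector $v_\nu$ in this space with $\mathsf E[g_{v_\nu}\Psi_\nu]=0$. By (5), its warps preserve $\mathsf E\Psi_\nu$. Averaging (6) over $\pm t$ gives
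$$t^2B_{F_\nu}(v_\nu,v_\nu)\le\epsilon_\nu+O(|t|^3).$$
Letting $\nu\to\infty$ and then $t\to0$ contradicts positive definiteness.

For (a), repeat these two steps with the single function $F$, with $\Psi=\psi\circ f$ and $\epsilon_\nu=0$. The warps used keep $y$ fixed, so they change the first term of (2) by exactly $t\,\mathsf E[g_v\,\ell_y(z)]$. This change is zero in the first step, and it cancels between $\pm t$ in the second. ∎

**Lemma A.3.** Let $F$ be $m$-stable. Then the $G_i$ are pairwise orthogonal. Moreover, there is a subspace $\mathcal U\subset L^2(\gamma;\mathcal H)$ of dimension at most $m$ that contains every $G_i$ and satisfies
$$\mathrm{dist}(\partial_j^*G_i,\mathcal U)\le\frac{\|G_{ij}\|}{\lambda_j-\lambda_i}\qquad(j<i). \tag{7}$$

*Proof.* For polynomial $F$ and affine $v,w$,
$$B_F(v,w)=\langle X_vF,\ X_wF-P^{-1}\partial_wPG\rangle .$$
For the translation $w=e_i$, (4) gives $X_wF=\lambda_i^{-1/2}G_i$ and $P^{-1}\partial_wPG=\lambda_i^{1/2}G_i$. Hence
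$$B_F(v,e_i)=(1-\lambda_i)\langle X_vF,X_{e_i}F\rangle. \tag{8}$$

Next take the shear $w_{ij}=\sqrt{\lambda_i/\lambda_j}\,x_je_i$ with $j<i$. Writing $x_j=\partial_j^*+\partial_j$, we get
$$U_{ij}:=X_{w_{ij}}F=\partial_j^*G_i+\lambda_j^{-1}G_{ij},\qquad P^{-1}\partial_{w_{ij}}PG=\frac{\lambda_i}{\lambda_j}\,\partial_j^*G_i+\lambda_iG_{ij}.$$
Put $a_{ij}=1-\lambda_i/\lambda_j>0$ and $R_{ij}=\lambda_i(\lambda_j^{-2}-1)G_{ij}$. Then
$$B_F(v,w_{ij})=\langle X_vF,\ a_{ij}U_{ij}+R_{ij}\rangle. \tag{9}$$
Both sides of (8) and (9) are continuous in $F$, so these identities hold for all $F\in L^2$.

Let $\mathcal V$ be the span of these translations and shears, and let $\mathcal W=\{X_vF:v\in\mathcal V\}$. By (8) and (9), $B_F(v,\cdot)$ vanishes on $\mathcal V$ whenever $X_vF=0$. Since $B_F$ is symmetric, there is a symmetric operator $J$ on $\mathcal W$ with
$$B_F(v,w)=\langle X_vF,JX_wF\rangle\qquad(v,w\in\mathcal V).$$
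Let $\mathcal U$ be the span of the eigenvectors of $J$ with positive eigenvalues. By stability, $\dim\mathcal U\le m$.

By (8), $JG_i=(1-\lambda_i)G_i$. These eigenvalues are positive and distinct, so the $G_i$ lie in $\mathcal U$ and are orthogonal.

By (9), $(J-a_{ij})U_{ij}$ is the projection of $R_{ij}$ onto $\mathcal W$. On the orthogonal complement of $\mathcal U$ in $\mathcal W$ we have $J-a_{ij}\preceq-a_{ij}I$. Therefore $\mathrm{dist}(U_{ij},\mathcal U)\le\|R_{ij}\|/a_{ij}$, and
$$\mathrm{dist}(\partial_j^*G_i,\mathcal U)\le\Big(\frac{\lambda_i(1-\lambda_j^2)}{\lambda_j(\lambda_j-\lambda_i)}+\frac1{\lambda_j}\Big)\|G_{ij}\|=\frac{1-\lambda_i\lambda_j}{\lambda_j-\lambda_i}\,\|G_{ij}\| .$$
This implies (7). ∎

The next lemma shows that the products $x_jh_i$ cannot concentrate on a small subspace unless the $h_i$ have high degree.

**Lemma A.4.** Let $h_1,\dots,h_r$ be orthonormal, with $\|\nabla h\|^2\le D\|h\|^2$ for all $h$ in their span. Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $r^2$. Then for every $d\le n$,
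$$\Big(\sum_{i\le r}\sum_{j\le d}\|\Pi(x_jh_i)\|^2\Big)^{1/2}\le9r+3\sqrt{rD}.$$

*Proof.* Define $A:\mathbb R^r\otimes\mathbb R^d\to L^2$ by $A(e_i\otimes e_j)=x_jh_i$. Let $Q$ be the orthogonal projection onto the range of $A^*\Pi$, so that $\mathrm{Tr}\,Q\le r^2$ and $\Pi A=\Pi AQ$.

Put $x'=(x_1,\dots,x_d)$. Define symmetric $r\times r$ matrices $M(x)$ and $K(x)$ by
$$M(x)_{ii'}=\langle h_i(x),h_{i'}(x)\rangle_{\mathcal H},\qquad u^TK(x)u=|Q(u\otimes x')|^2 .$$
The sum in the statement is
$$\|\Pi A\|_{HS}^2\le\mathrm{Tr}(QA^*A)=\mathsf E\,\mathrm{Tr}(M(x)K(x)).$$

Let $C=\mathsf EK+rI$. Then $\mathrm{Tr}\,C=\mathrm{Tr}\,Q+r^2\le2r^2$. Set
$$Z(x)=\sup\{|Q(u\otimes x')|:u^TCu\le1\},$$
so that $K(x)\preceq Z(x)^2C$.

Each function in this supremum is $r^{-1/2}$-Lipschitz in $x$ and has mean at most $1$. The ellipsoid $\{u^TCu\le1\}$ has a $\frac12$-net of at most $5^r$ points in its own norm, and $Z$ is at most twice the maximum over this net. By (F2), $\mathsf EZ\le2(1+\sqrt{2\ln5})<5.6$ and $\mathrm{Var}\,Z\le1$. Hence $\|Z\|_{L^2(\gamma)}\le6$.

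Define $\omega\ge0$ by $\omega^2=\mathrm{Tr}(CM)/\mathrm{Tr}\,C$. Up to normalization, $\omega(x)$ is the norm of the vector with components $\sum_i(C^{1/2})_{ai}h_i(x)$, $a\le r$. Therefore $\mathsf E\omega^2=1$ and $\|\nabla\omega\|^2\le D$. Since $Z$ is $r^{-1/2}$-Lipschitz, (F3) gives
$$\|Z\|_{L^2(\omega^2\gamma)}\le6+2\sqrt{D/r}.$$
Finally,
$$\mathsf E\,\mathrm{Tr}(MK)\le\mathrm{Tr}\,C\cdot\mathsf E[Z^2\omega^2]\le2r^2\big(6+2\sqrt{D/r}\big)^2 .$$
Taking square roots proves the lemma. ∎

### A.3 Proof of Theorem 5.2

We prove the theorem for every $m$-stable $F$. This suffices by Lemma A.2(a). We may assume $\mathrm{Var}\,F>0$. The first claim follows from Lemma A.3, since the $G_i$ are orthogonal vectors in $\mathcal U$.

Suppose that $r$ features with $\lambda_i\le\lambda_d-\delta$ have $I_i>\eta\,\mathrm{Var}\,F$. For these features, the functions $h_i=G_i/\|G_i\|$ are orthonormal. Let $D$ be the maximum of $\|\nabla h\|^2$ over unit vectors $h$ in their span.

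*Lower bound on $D$.* Let $\Pi$ project onto $\mathcal U$. The sums below run over the $r$ chosen features $i$ and over $j\le d$. By (4) and (7), and because $\sum\|\partial_jh_i\|^2\le rD$,
$$\sqrt{rd}\le\Big(\sum\|\partial_j^*h_i\|^2\Big)^{1/2}\le\Big(\sum\|\Pi(x_jh_i)\|^2\Big)^{1/2}+\sqrt{rD}+\frac{\sqrt{rD}}\delta .$$
Lemma A.4 now gives $\sqrt d\le9\sqrt r+5\sqrt D/\delta$. Since $d\ge400r$, we obtain $D\ge\delta^2d/100$.

*Upper bound on $D$.* A unit vector $h$ in the span equals $\partial_vG$ for a constant vector $v$ with $|v|^2<1/(\eta\,\mathrm{Var}\,F)$. Its parts satisfy
$$\|h^{(l)}\|^2\le|v|^2(l+1)e^{-\beta(l+1)}\|F^{(l+1)}\|^2,$$
and $\|\nabla h\|^2=\sum_ll\|h^{(l)}\|^2$. By Jensen's inequality and the bound $te^{-\beta t/2}\le1/\beta$,
$$e^{\beta\|\nabla h\|^2/2}\le\sum_le^{\beta l/2}\|h^{(l)}\|^2\le\frac{|v|^2\,\mathrm{Var}\,F}{\beta}<\frac1{\eta\beta}=e^{\beta\delta^2d/200}.$$
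So $D<\delta^2d/100$, a contradiction. ∎

### A.4 Proof of Theorem 5.1

Fix an admissible $f$, with shared vector $y$ and representation $F$. Let $\mathcal C$ be the set of encoders that give the same values as $f$ to the $m+2$ averages
$$\mathsf E\psi(z),\qquad\mathsf E\ell_y(z),\qquad\mathsf E\|\phi_y(z)-\mathsf EF\|^2 ,$$
where $y$ and $\mathsf EF$ are held fixed. On $\mathcal C$, the loss is a constant minus the alignment. The representations in $\mathcal C$ are bounded in $L^2$ and have variance at most $\mathrm{Var}(f)$.

*A second dataset.* Choose $b\in(0,\delta)$. Put $\lambda_i'=e^b\lambda_i$ for $i\ge s$, and $\lambda_i'=\lambda_i$ otherwise. For all but finitely many $b$, these numbers are distinct. Since
$$\ln(\lambda_{p+r}/\lambda_s)\ge\lambda_{p+r}-\lambda_s\ge\delta,$$
the $p+r$ strongest features are unchanged. A single view still has law $\gamma$, so $\mathcal C$ is also unchanged.

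Primes will refer to the new dataset. The inequality $t\le e^t-1\le te^t$, applied with $t=b\sum_{i\ge s}\alpha_i$, shows that every representation satisfies
$$b\sum_{i\ge s}I_i\ \le\ \mathcal A'-\mathcal A\ \le\ b\sum_{i\ge s}I_i'. \tag{10}$$

*A maximizing sequence.* Choose $f_\nu\in\mathcal C$ whose representations $F_\nu$ satisfy $\mathcal A'(F_\nu)\to\sup_{\mathcal C}\mathcal A'$. Lemma A.2(b) gives a subsequential limit $F_\infty$ that is $(m+2)$-stable for the new dataset and has variance at most $\mathrm{Var}(f)$. By Section A.3, some $j\in\{p,\dots,p+r-1\}$ has $I_j'(F_\infty)\le\eta\,\mathrm{Var}(f)$.

Let $i\ge s$. Swapping the input coordinates $i$ and $j$ preserves $\mathcal C$. It changes $\mathcal A'(F_\nu)$ by
$$\sum_\alpha\lambda'^\alpha\Big[(\lambda_j'/\lambda_i')^{\alpha_i-\alpha_j}-1\Big]\|\hat F_{\nu,\alpha}\|^2\ \ge\ \ln(\lambda_j'/\lambda_i')\,\big(I_i'(F_\nu)-I_j'(F_\nu)\big).$$
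The left side has nonpositive upper limit, because the sequence is maximizing. Hence $I_i'(F_\infty)\le I_j'(F_\infty)$. At most $m+2$ influences of $F_\infty$ are nonzero, so
$$\sum_{i\ge s}I_i'(F_\infty)\le(m+2)\,\eta\,\mathrm{Var}(f).$$

*Conclusion.* Apply (10) to $F_\nu$ and to $F$, and use $\lim\mathcal A'(F_\nu)\ge\mathcal A'(F)$. This gives
$$\mathcal L(f)-\inf\mathcal L\ \ge\ \limsup_\nu\mathcal A(F_\nu)-\mathcal A(F)\ \ge\ b\Big(\sum_{i\ge s}I_i(f)-(m+2)\,\eta\,\mathrm{Var}(f)\Big).$$
Let $b\to\delta$. ∎

### A.5 Proof of Theorem 5.3

By Lemma A.2(a), $F$ is $m$-stable, so Lemma A.3 applies. Gaussian integration by parts gives $\mathsf EG_i=\mathsf E[\bar x_iF(x)]$. By hypothesis, there is therefore a linear map $W:\mathcal H\to\mathbb R^S$ with $\|W\|\le1/\sigma$ and $W\mathsf EG_i=e_i$ for $i\in S$. Define
$$\Theta h=W\mathsf E[h]\otimes e_0+\sum_{j=1}^nW\mathsf E[x_jh]\otimes e_j\ \in\ \mathbb R^S\otimes\mathbb R^{n+1}.$$
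Then $\|\Theta\|\le1/\sigma$, and for $i\in S$,
$$\Theta\,\partial_j^*G_i=e_i\otimes e_j,\qquad\|\Theta G_i-e_i\otimes e_0\|\le\|G_i^{(1)}\|/\sigma .$$

Consider the orthonormal vectors $e_i\otimes e_0$ with $i\in S$, together with the vectors $e_i\otimes e_j$ with $i\in S$ and $\lambda_j\ge\lambda_i+\delta$. Let $M$ be their number. Since $\dim\Theta\mathcal U\le m$, their squared distances to $\Theta\mathcal U$ sum to at least $M-m$. By Lemma A.3, the same sum is at most
$$\frac1{\sigma^2}\Big(\sum_i\|G_i^{(1)}\|^2+\frac1{\delta^2}\sum_{j<i}\|G_{ij}\|^2\Big)\le\frac1{\sigma^2\delta^2}\sum_{l\ge2}l^2e^{-\beta l}\|F^{(l)}\|^2\le\frac N{(\beta\delta\sigma)^2}.$$
Here we used $\sum_i\|G_i^{(1)}\|^2=2\|G^{(2)}\|^2$, the bound $\sum_{j<i}\|G_{ij}\|^2\le\sum_l\binom l2\|G^{(l)}\|^2$, and $l^2e^{-\beta l}\le\beta^{-2}$. ∎

## B. Proof of Theorem 5.5

**The eigenfunctions of $\mathcal D_g$.** Since $\mathsf E[g\mid x]=0$, the sign $c$ is uniform and independent of $x$. Let $P_gu=\mathsf E[u(x,c)\mid\bar x]$. Then $\|P_g-P_0\|\le\varepsilon$.

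We have $P_gx_i=\sqrt{\lambda_i}\,\bar x_i$, and the conditions on $g$ give $P_g^*\bar x_i=\sqrt{\lambda_i}\,x_i$. So $1,x_1,\dots,x_k$ are eigenfunctions of $P_g^*P_g$ with their original eigenvalues. On their orthogonal complement $P_0$ has norm $\lambda_1$, so $P_g^*P_g$ has norm at most $(\lambda_1+\varepsilon)^2<\lambda_k$ there.

**Variations.** By exchangeability of the two views, we may assume that $\ell$ and $\psi$ are symmetric. Write $f_*(x)=Ax+b_0$ with $A$ injective. The loss of an affine function of $x$ does not depend on $g$, and all minimizers are such functions. Hence $f_*$ is a minimizer on every $\mathcal D_g$.

Let $y$ be the shared vector of $f_*$, and define
$$h(x,x')=\big(\ell+\langle\nabla\Phi(y),\psi\rangle\big)(f_*(x),f_*(x')).$$
Along $f_*+tAu$, the first derivative of the loss at $t=0$ is $2\,\mathsf E\langle u,\nabla_1h(x,x^+)\rangle$, and it must vanish. If the first derivative of $\mathsf E\psi$ also vanishes, then the second derivative of the loss equals that of $\mathsf E\,h(x+tu,\,x^++tu^+)$.

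**The function $h$ is quadratic.** The vector $\zeta=\bar x-\Lambda^{1/2}x$ is Gaussian and independent of $x$. Take $g=a(x)b(\zeta)$, where $a$ and $b$ are bounded and small, and $b$ is orthogonal to the affine functions of $\zeta$. This $g$ satisfies the conditions of Section 5.3. The variations $u=ce_i$ give
$$\mathsf E[a(x)\,b(\zeta)\,\nabla_1h(x,x^+)]=0 .$$
Multiples of such functions $b$ are dense in the orthogonal complement of the affine functions. So for every $x$, by continuity, $\mathsf E[\nabla_1h(x,x^+)\mid x,\zeta]$ is affine in $\zeta$.

Given $x$, the Gaussian vectors $x^+-\Lambda x$ and $\zeta$ have nonzero correlation in each coordinate. Conditional expectation therefore maps each Hermite polynomial of the first to a nonzero multiple of the corresponding polynomial of the second. It follows that $\nabla_1h(x,\cdot)$ is affine.

Thus $\nabla_1\nabla_2h$ does not depend on $x'$. By symmetry it does not depend on $x$ either, and it is a symmetric matrix. So
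$$h(x,x')=-x^TMx'+U(x)+U(x'),\qquad M=M^T .$$
The variations $u=u(x)$ give $\nabla U(x)=M\Lambda x$. Then $M\Lambda$ is a Hessian, hence symmetric. Since the $\lambda_i$ are distinct, $M$ is diagonal.

**Counting directions.** On $\mathcal D_0$, the variation $u=ce_i$ leaves $\mathsf E\psi$ unchanged to first order, and the second derivative of the loss is $2M_{ii}\lambda_i$. By the noise hypothesis, $M_{ii}>0$.

Now consider the variations with $u_i\in\mathrm{span}\{1,x_1,\dots,x_{i-1}\}$ for each $i$. They form a space of dimension $k(k+1)/2$. If $m<k(k+1)/2$, some nonzero $u$ in this space leaves $\mathsf E\psi$ unchanged to first order. The second derivative of the loss along it is
$$2\sum_iM_{ii}\big(\lambda_i\|u_i\|^2-\|Pu_i\|^2\big).$$
This is negative, because each $u_i$ is a combination of eigenfunctions of $P^2$ with eigenvalues larger than $\lambda_i$. That contradicts the minimality of $f_*$. ∎
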